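# A Short Proof of Harremoës's Theorem on Divergence and Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a continuous convex function on the state space of a finite dimensional $C^*$-algebra with at least three orthogonal states. By a theorem of Harremoës, monotonicity, sufficiency and locality of its regret function are equivalent, and they hold exactly when the regret is a non-negative multiple of information divergence. We give a short, self-contained proof. The main simplification is in the passage from locality to entropy. One derivative of one identity gives Cauchy's equation for the logarithm, and a supporting hyperplane at the center of the state space identifies the affine term. Monotonicity of information divergence is proved rather than quoted, by applying the eigenvalue count of Yoeli and Gour and of Girardi to a second difference of the entropy.

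## 1 Introduction

A problem of maximizing an expected payoff comes with a measure of discrepancy between states: the regret of preparing for one state and meeting another. In coding, prediction and thermodynamics this regret is often a multiple of the information divergence of Kullback and Leibler [1], which for density matrices reads
$$D(s_1\Vert s_0)=\operatorname{tr}[s_1(\ln s_1-\ln s_0)].$$
Harremoës [2] explained the coincidence. For a continuous convex payoff on the states of a finite dimensional $C^*$-algebra with at least three orthogonal states, each of three natural conditions on the regret forces it to have this form. Earlier, Jiao, Courtade, No, Venkat and Weissman [3] had treated one of the conditions for differentiable functions on a simplex.

The theorem has two substantial parts. The first is that a local regret function is generated by the entropy. The proof in [2], which reappears in [4] and is invoked in [5], works on one simplex at a time. It establishes differentiability in several stages, applies Lagrange multipliers, and then glues the simplices together. We replace all of this by two short steps.

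The second part is that information divergence is monotone under positive trace preserving maps. In [2] this is quoted from Müller-Hermes and Reeb [6]. Elementary proofs are now available through Frenkel's integral formula [7, 8, 9], and we include a variant suited to regret functions.

Apart from the spectral theorem and Sylvester's law of inertia, we use only standard facts about integrals and convex functions.

## 2 Structure of the state space

We represent a finite dimensional $C^*$-algebra as an algebra of block diagonal complex $n\times n$ matrices. Its state space $\mathcal S$ consists of the positive semidefinite elements of trace 1, and the pure states are the projections of rank 1 in the algebra. Positive elements $b,b'$ are *orthogonal*, written $b\perp b'$, if $bb'=0$. The largest number of mutually orthogonal states is $n$.

By the spectral theorem every state has a decomposition $s=\sum_{i=1}^n\lambda_ip_i$ into $n$ mutually orthogonal pure states. Every pure state occurs in some such decomposition of the *center* $u=I/n$. If $n\ge3$, then for any pure states $p,q$ there is a pure state orthogonal to both, because $p+q$ has rank at most 2.

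An affine map $\Phi:\mathcal S\to\mathcal S$ extends to a linear, positive, trace preserving map of the self-adjoint elements, which we also denote by $\Phi$. We write $Y_+$ for the positive part of a self-adjoint $Y$, and $s+r$ for $s+rI$.

## 3 Optimization

Let $\mathcal A$ be a set of self-adjoint elements, called actions. Put $\langle a,s\rangle=\operatorname{tr}(as)$ and
$$F(s)=\sup_{a\in\mathcal A}\langle a,s\rangle .$$
We assume that $F$ is finite and continuous on $\mathcal S$. Every continuous convex function on $\mathcal S$ arises in this way.

**Definition 1** ([2]). The *regret* $D_F(s_1,s_0)\in[0,\infty]$ is the infimum of the limits $\lim_k\,(F(s_1)-\langle a_k,s_1\rangle)$, over sequences of actions with $\langle a_k,s_0\rangle\to F(s_0)$.

The following formula is stated in [2]. We prove it so that nothing needs to be taken from that paper.

**Proposition 1.** *Let $f(t)=F((1-t)s_0+ts_1)$, and let $f'_+(0)\in[-\infty,\infty)$ be its right derivative at $0$. Then*
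$$D_F(s_1,s_0)=f(1)-f(0)-f'_+(0).\tag{1}$$

*Proof.* Put $\delta(t)=(f(t)-f(0))/t$. Every action satisfies $(1-t)\langle a,s_0\rangle+t\langle a,s_1\rangle\le f(t)$. So if $\langle a_k,s_0\rangle\to f(0)$, then $\limsup_k\langle a_k,s_1\rangle\le f(0)+\delta(t)$ for every $t\in(0,1)$. This gives "$\ge$".

Conversely, choose actions with $(1-t)\langle a_t,s_0\rangle+t\langle a_t,s_1\rangle\ge f(t)-t^2$. Since $\langle a_t,s_1\rangle\le f(1)$, we get $\langle a_t,s_0\rangle\to f(0)$ as $t\downarrow0$. Since $\langle a_t,s_0\rangle\le f(0)$, we get $\langle a_t,s_1\rangle\ge f(0)+\delta(t)-t$. Taking $t=1/k$ gives "$\le$". ∎

By (1), affine functions have zero regret. For continuous convex $F,G$, a constant $c\ge0$ and an affine map $\Phi:\mathcal S\to\mathcal S$, it also gives
$$D_{cF+G}=cD_F+D_G,\qquad D_{F\circ\Phi}(s_1,s_0)=D_F(\Phi s_1,\Phi s_0).\tag{2}$$
Throughout, $0\cdot\infty=0$.

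## 4 Sufficiency conditions

The terms in the theorem are defined in the subsections below.

**Theorem 1** (Harremoës [2]). *Let $F$ be a continuous convex function on the state space of a finite dimensional $C^*$-algebra with at least three orthogonal states. The following are equivalent.*

1. *$F$ is the sum of $-cH$ and an affine function, where $H$ is the entropy and $c\ge0$.*
2. *$D_F$ is $c$ times information divergence for some $c\ge0$.*
3. *$D_F$ is monotone.*
4. *$D_F$ satisfies sufficiency.*
5. *$D_F$ is local.*

In [2] the coefficient of $H$ is called negative. The value $c=0$ must be admitted, since an affine $F$ satisfies conditions 3–5. For every other $F$ we have $c>0$.

We prove $1\Rightarrow2\Rightarrow3\Rightarrow4\Rightarrow5\Rightarrow1$. The assumption $n\ge3$ is used only in the last implication.

### 4.1 Entropy and information divergence

The entropy is $H(s)=-\operatorname{tr}[s\ln s]$. For $x\ge0$ and $R\to\infty$,
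$$\int_0^R\ln\Big(1+\frac xr\Big)\,dr=-x\ln x+x(1+\ln R)+o(1).$$
Let $s$ and $s+X$ be states. Summing over the eigenvalues of each and subtracting gives
$$H(s+X)-H(s)=\int_0^\infty\ln\frac{\det(s+X+r)}{\det(s+r)}\,dr=\int_0^\infty\sum_k\ln(1+\mu_k(r))\,dr,\tag{3}$$
where $\mu_k(r)>-1$ are the eigenvalues of
$$M_r=(s+r)^{-1/2}X(s+r)^{-1/2}.$$
The integrand is $O(|\ln r|)$ at $0$ and $O(r^{-2})$ at infinity, so the integral converges absolutely. Replacing $X$ by $tX$ shows that $H$ is concave.

**Definition 2** ([2]). *Information divergence* is the regret function $D_{-H}$.

The implication $1\Rightarrow2$ now follows from (2).

*Remark.* Although the proof does not need it, (3) also yields the formula in the introduction. Take $s=s_0=\sum\lambda_ip_i$, $X=s_1-s_0$ and $m_i=\operatorname{tr}(p_is_1)$. As $t\downarrow0$ we have $t^{-1}\ln(1+t\mu)\uparrow\mu$. By monotone convergence, the right derivative of $H(s_0+tX)$ at $0$ is
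$$\int_0^\infty\sum_i\frac{m_i-\lambda_i}{\lambda_i+r}\,dr=-\sum_i(m_i-\lambda_i)\ln\lambda_i .$$
Hence $D_{-H}(s_1,s_0)=-H(s_1)-\sum m_i\ln\lambda_i=D(s_1\Vert s_0)$, including the case where the value is infinite.

### 4.2 Monotonicity

**Definition 3.** $D_F$ is *monotone* if $D_F(\Phi s_1,\Phi s_0)\le D_F(s_1,s_0)$ for all states $s_0,s_1$ and all affine maps $\Phi:\mathcal S\to\mathcal S$.

Frenkel [7] showed that monotonicity of information divergence follows from an integral formula involving traces of positive parts. Yoeli and Gour [8] and, independently, Girardi [9] proved that formula by counting eigenvalues. The count below is theirs. We apply it to a second difference of $H$, which is always finite, so no case distinction on supports is needed. The expression of this second difference by shifted determinants is known from Virosztek [10], and the resulting identity can also be deduced from Frenkel's formula.

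**Lemma 1.** *If $s+X$ and $s-X$ are states, then*
$$2H(s)-H(s+X)-H(s-X)=\int_0^1\frac{2}{1-\gamma^2}\Big(\operatorname{tr}[(X-\gamma s)_+]+\operatorname{tr}[(-X-\gamma s)_+]\Big)\,d\gamma .$$

*Proof.* Apply (3) to $X$ and to $-X$. Then $|\mu_k(r)|<1$, and the left side equals $\int_0^\infty\sum_k-\ln(1-\mu_k(r)^2)\,dr$. Let $N_\pm(\gamma,r)$ be the number of $k$ with $\pm\mu_k(r)>\gamma$. Since $-\ln(1-\mu^2)=\int_0^{|\mu|}\frac{2\gamma}{1-\gamma^2}\,d\gamma$, Tonelli's theorem turns the left side into
$$\int_0^1\frac{2\gamma}{1-\gamma^2}\int_0^\infty\big(N_+(\gamma,r)+N_-(\gamma,r)\big)\,dr\,d\gamma .$$

Sylvester's law of inertia says that $Y$ and $T^*YT$ have equally many positive eigenvalues when $Y$ is self-adjoint and $T$ is invertible. Take $Y=\pm M_r-\gamma$ and $T=(s+r)^{1/2}$. This shows that $N_\pm(\gamma,r)$ is the number of eigenvalues of $\pm X-\gamma s$ that exceed $\gamma r$. An eigenvalue $y>0$ is counted for $0<r<y/\gamma$, so
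$$\gamma\int_0^\infty N_\pm(\gamma,r)\,dr=\operatorname{tr}[(\pm X-\gamma s)_+].\qquad∎$$

**Proposition 2** ($2\Rightarrow3$). *Information divergence is monotone.*

*Proof.* Let $Y$ be self-adjoint and let $E$ be the support projection of $(\Phi Y)_+$. Since $\Phi$ is positive and preserves the trace,
$$\operatorname{tr}[(\Phi Y)_+]=\operatorname{tr}[E\,\Phi Y]\le\operatorname{tr}[E\,\Phi(Y_+)]\le\operatorname{tr}[Y_+].$$
So the integral in Lemma 1 does not increase when $s,X$ are replaced by $\Phi s,\Phi X$. This says that the continuous function $G=H\circ\Phi-H$ is midpoint convex, and hence convex. Applying (2) to $-H=-H\circ\Phi+G$ gives
$$D_{-H}(s_1,s_0)=D_{-H}(\Phi s_1,\Phi s_0)+D_G(s_1,s_0)\ge D_{-H}(\Phi s_1,\Phi s_0).\qquad∎$$

### 4.3 Sufficiency

**Definition 4.** An affine map $\Phi:\mathcal S\to\mathcal S$ is *sufficient* for $(s_1,s_0)$ if some affine map $\Psi:\mathcal S\to\mathcal S$ satisfies $\Psi\Phi s_i=s_i$ for $i=0,1$. The regret *satisfies sufficiency* if $D_F(\Phi s_1,\Phi s_0)=D_F(s_1,s_0)$ whenever $\Phi$ is sufficient for $(s_1,s_0)$.

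The next two propositions are proved as in [2].

**Proposition 3** ($3\Rightarrow4$). *A monotone regret function satisfies sufficiency.*

*Proof.* $D_F(s_1,s_0)=D_F(\Psi\Phi s_1,\Psi\Phi s_0)\le D_F(\Phi s_1,\Phi s_0)\le D_F(s_1,s_0)$. ∎

### 4.4 Locality

**Definition 5.** $D_F$ is *local at* the state $s$ if, for each $t\in(0,1)$, the value $D_F(s,ts+(1-t)\sigma)$ is the same for all states $\sigma\perp s$. It is *local* if it is local at every state.

**Proposition 4** ($4\Rightarrow5$). *A regret function that satisfies sufficiency is local.*

*Proof.* Let $E$ be the support projection of $s$. For a state $\rho\perp s$ put
$$\Phi_\rho(s')=\operatorname{tr}(Es')\,s+(1-\operatorname{tr}(Es'))\,\rho .$$
If also $\sigma\perp s$, then $\Phi_\rho$ sends the pair $(s,\,ts+(1-t)\sigma)$ to $(s,\,ts+(1-t)\rho)$, and $\Phi_\sigma$ sends it back. ∎

It remains to prove $5\Rightarrow1$, and for this locality at pure states is enough. Two ingredients have a history. The homogeneous extension of $F$ comes from the theory of scoring rules [11, 12]. Identity (5) below is a form of the grouping rule for entropy, whose solution under various regularity assumptions is classical [13]. A grouping rule is also derived in [3], from sufficiency and differentiability. Here convexity supplies the one-sided derivative needed to solve it.

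**Theorem 2.** *Let $n\ge3$ and let $F$ be continuous and convex on $\mathcal S$. If $D_F$ is local at every pure state, then $F+cH$ is affine for some $c\ge0$.*

*Proof.* Extend $F$ to all positive elements by $F(\lambda s)=\lambda F(s)$ for $\lambda\ge0$. The extension is continuous, and it is convex because it is still given by $\sup_a\langle a,\cdot\rangle$.

For a pure state $p$, let $\partial_pF(b)$ be the right derivative of $x\mapsto F(b+xp)$ at $0$. It does not change when $b$ is multiplied by a positive number. If $s$ is a state and $f(t)=F((1-t)s+tp)$, then $F(s+xp)=(1+x)f\big(\frac{x}{1+x}\big)$. Therefore (1) gives
$$\partial_pF(s)=f(0)+f'_+(0)=F(p)-D_F(p,s).$$
By locality, $g_p(t)=D_F(p,tp+(1-t)\sigma)$ does not depend on the state $\sigma\perp p$. Thus
$$\partial_pF(xp+b)=F(p)-g_p\Big(\frac{x}{x+\operatorname{tr}b}\Big)\qquad\text{for }x>0,\ b\ge0,\ b\perp p.\tag{4}$$
We have $g_p\ge0$ and $g_p(1)=0$. Moreover $g_p$ is finite on $(0,1]$, since the convex function $x\mapsto F(xp+b)$ has a finite right derivative at every $x>0$.

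*Step 1: the logarithm.* Let $p$ and $q$ be any pure states. Choose a pure state $v$ orthogonal to $p$ and $q$, and then a pure state $w$ orthogonal to $p$ and $v$.

For $x>0$ and $y\ge0$, the elements $b=xp+yw$ and $b'=(x+y)q$ are orthogonal to $v$ and have the same trace. By (4) for $v$, the continuous function $z\mapsto F(b+zv)-F(b'+zv)$ on $[0,\infty)$ has right derivative $0$ at every $z>0$. It is therefore constant, so for all $z\ge0$
$$F(xp+yw+zv)-F(xp+yw)=F((x+y)q+zv)-F((x+y)q).\tag{5}$$
Take the right derivative with respect to $x$, using (4) for $p$ on the left and for $q$ on the right:
$$g_p\Big(\frac{x}{x+y+z}\Big)-g_p\Big(\frac{x}{x+y}\Big)=g_q\Big(\frac{x+y}{x+y+z}\Big).$$
With $x=\alpha\beta$, $y=(1-\alpha)\beta$ and $z=1-\beta$, this reads
$$g_p(\alpha\beta)=g_p(\alpha)+g_q(\beta)\qquad\text{for all }\alpha,\beta\in(0,1].$$
Setting $\alpha=1$ shows that all the $g_p$ are one function $g$. Then $\tau\mapsto g(e^{-\tau})$ is additive and non-negative on $[0,\infty)$. It is therefore non-decreasing, and it is linear on the rationals, so it is linear. Hence $g(t)=-c\ln t$ for some $c\ge0$.

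*Step 2: the affine term.* Let $s=\sum\lambda_ip_i$ be an invertible state. It is a relative interior point of $\mathcal S$, so $F$ has a supporting affine function there [14, Theorem 23.4]. By homogeneity, this gives a self-adjoint $a_s$ with $\langle a_s,b\rangle\le F(b)$ for all $b\ge0$, and with equality at $b=s$.

By (4), the convex function $x\mapsto F(s+xp_i)$ has right derivative $F(p_i)+c\ln\frac{\lambda_i+x}{1+x}$ for $x>-\lambda_i$. This is continuous in $x$, so the function is differentiable. It lies above the line $F(s)+x\langle a_s,p_i\rangle$ and touches it at $x=0$. Hence
$$\langle a_s,p_i\rangle=F(p_i)+c\ln\lambda_i.\tag{6}$$

Every pure state $p$ occurs in a decomposition of the center $u$. So (6) with $s=u$ gives $F(p)=\langle a_u,p\rangle+c\ln n$ for all pure $p$, with one fixed $a_u$. Substitute this into (6), multiply by $\lambda_i$ and sum:
$$F(s)=\langle a_s,s\rangle=\langle a_u,s\rangle+c\ln n-cH(s).$$
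By continuity the two outer expressions agree on all of $\mathcal S$. ∎

This completes the proof of Theorem 1.

## 5 Concluding remarks

The proof of Theorem 2 needs no theorem on almost everywhere differentiability, no preliminary proof of the Bregman identity, no functional inequality and no Lagrange multipliers. Because $p$ and $q$ in Step 1 need not commute, one equation produces both the logarithm and a single constant $c$ for the whole state space. The monotonicity argument is about as long as those in [8, 9] and rests on their idea, so the simplification over the known proofs lies in Theorem 2.

Step 2 also supplies a detail that is passed over in [2]. There, affine functions on the simplices spanned by orthogonal states are shown to agree on overlaps, and are then asserted to extend to one affine function. For a full matrix algebra with $n\ge3$ such an extension follows from Gleason's theorem [15], but in general agreement on overlaps is not enough.

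For example, in $M_2(\mathbb C)\oplus\mathbb C$ put $\phi(p)=(2p_{11}-1)^3$ for the pure states of the first block, and $\phi=0$ for the remaining pure state. Then $\sum\lambda_ip_i\mapsto\sum\lambda_i\phi(p_i)$ is well defined, continuous and affine on each of these simplices, yet it is not affine. In our proof the supporting hyperplane at the center excludes such terms, for every algebra with $n\ge3$ and without Gleason's theorem.
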